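# Hardness of Extended Justified Representation with Small Quality Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** In approval-based elections with candidate qualities, a voter's utility is the total quality of the selected candidates she approves. An outcome satisfying extended justified representation (EJR) for these utilities always exists. Boehmer, Dong, Kreisel, and Utke showed that finding one is NP-hard, using two qualities whose ratio grows with the instance. We show that the problem remains hard on short, fixed rating scales. In participatory budgeting, where candidates have different costs, finding an EJR outcome is strongly NP-hard when all qualities lie in $\{1,2,3,4\}$. In committee elections, where costs are equal, there is no polynomial-time algorithm for the qualities $\{2,3\}$ unless $\mathrm{FPT}=\mathrm{W}[1]$. The same holds for any two fixed integer qualities of which the smaller does not divide the larger. Both results carry over to additive integer utilities bounded by a constant, for which the complexity of EJR was open. Our main tool is a recursive gadget that makes many small candidates behave like one large, indivisible candidate.

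## 1 Introduction

When candidates are assessed before an election, the assessment usually uses a short scale. Reviewers grade proposals from one to five, and a city may classify projects as low, medium, or high priority. Cardinal ballots tend to be equally coarse. The number of voters and candidates can grow, but the scale stays the same.

A standard proportionality requirement for such elections is *extended justified representation* (EJR). If a group can pay for a set of commonly approved candidates with its share of the budget, then some member of the group should receive at least as much utility as this set provides. EJR can always be satisfied. If all approved candidates are equally valuable, it can be satisfied in polynomial time, even when costs differ (Peters et al., 2021).

Boehmer et al. (2026) introduced elections in which candidates carry quality scores, and called the corresponding axiom *value-EJR*. They proved that finding a value-EJR committee is NP-hard. Their reduction gives every voter a private candidate that is worth almost as much as a large number of shared candidates. A voter can give up her private candidate only if she receives all of this value elsewhere, and it is hard to decide whether enough voters can do so together.

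This argument is unavailable on a fixed scale. There, any candidate can be replaced by a constant number of others, so one might expect that violations of EJR can be repaired through small exchanges. Moreover, the Method of Equal Shares satisfies EJR up to one candidate, which on a fixed scale is an additive constant. We ask whether this constant can be removed in polynomial time.

### 1.1 Our Contributions

We answer this question negatively, under standard complexity assumptions. Our main result concerns participatory budgeting.

**Theorem 1.** *If a polynomial-time algorithm finds a value-EJR outcome in every instance with qualities in $\{1,2,3,4\}$ and arbitrary costs, then $\mathrm P=\mathrm{NP}$. This holds even if all costs and the budget are positive integers bounded by the number of voters.*

Our second result concerns unit costs, which is the model of Boehmer et al. It needs only two qualities, but uses a stronger complexity assumption.

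**Theorem 2.** *Fix positive integers $a<b$ such that $a$ does not divide $b$. If a polynomial-time algorithm finds a value-EJR committee in every unit-cost instance with qualities in $\{a,b\}$, then $\mathrm{FPT}=\mathrm W[1]$.*

The Exponential Time Hypothesis implies $\mathrm{FPT}\ne\mathrm W[1]$ (see Cygan et al., 2015). Under this hypothesis, a fixed integer scale can therefore admit an efficient value-EJR rule only if each of its scores divides the next. This excludes $\{1,2,3\}$.

| Qualities | Costs | Finding a value-EJR outcome | Source |
|---|---|---|---|
| one value | arbitrary | polynomial time | Peters et al. (2021) |
| two values, growing ratio | unit | NP-hard | Boehmer et al. (2026) |
| $\{1,2,3,4\}$ | arbitrary | strongly NP-hard | Theorem 1 |
| fixed $a<b$ with $a\nmid b$ | unit | not polynomial unless $\mathrm{FPT}=\mathrm W[1]$ | Theorem 2 |

In Section 3, we introduce *locks*. A lock is a small election attached to a group of voters. It ties up their budget unless they receive a prescribed, large utility from elsewhere. We first construct locks with unit costs, whose size is exponential in this utility. We then use them as the base of a second recursion, which has polynomial size but needs different costs.

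In Section 4, we derive both theorems. We also show that, with arbitrary costs and qualities in $\{1,2,3,4\}$, value-EJR has no strengthening that is both always satisfiable and efficiently verifiable, unless $\mathrm{NP}=\mathrm{coNP}$.

### 1.2 Related Work

EJR was introduced for approval-based committee elections by Aziz et al. (2017). Peters et al. (2021) extended it to participatory budgeting with additive utilities. They proved that their Greedy Cohesive Rule satisfies EJR and the stronger axiom of full justified representation (FJR), and that the Method of Equal Shares satisfies EJR up to one candidate. They also observed that exact EJR contains the knapsack problem. This gives no hardness for bounded integer utilities, where knapsack is solvable in polynomial time.

Rey et al. (2023) asked whether an EJR outcome can be found in pseudo-polynomial time. Boehmer et al. (2026) ruled this out, unless $\mathrm P=\mathrm{NP}$, with the reduction described above. The outer structure of our reductions is theirs: voters have private outside options, a particular cohesive group exists exactly in yes-instances, and the answer is read off the returned outcome. What is new here is the construction of these outside options from candidates of bounded quality.

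The closest work on bounded utilities is by Baharav et al. (2026), and Boehmer et al. note that their own construction resembles one from that paper. Baharav et al. show that finding an FJR committee is strongly NP-hard for utilities in $\{0,\dots,5\}$. As FJR is the stronger axiom, this does not imply hardness for EJR. For EJR, they show that no rule in their class of sequential rules succeeds for unit costs and utilities in $\{0,1,2,3\}$. Assuming $\mathrm{FPT}\ne\mathrm W[1]$, Theorem 2 excludes all polynomial-time rules on this scale.

On the positive side, Neoh and Teh (2026) achieve FJR up to one candidate in polynomial time. Skowron (2026) defines efficiently verifiable strengthenings of EJR and of EJR up to one candidate, of which only the latter is always satisfiable. Corollary 7 shows that this limitation is unavoidable unless $\mathrm{NP}=\mathrm{coNP}$.

## 2 Model

An *instance* consists of a set $V$ of $n$ voters, a set $C$ of candidates, an approval set $A_i\subseteq C$ for each voter $i$, and a budget $k$. Each candidate $c$ has a positive integer *quality* $h_c$ and a positive integer cost. We write $h(T)$ and $\operatorname{cost}(T)$ for the total quality and total cost of $T\subseteq C$.

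An *outcome* is a set $W\subseteq C$ with $\operatorname{cost}(W)\le k$. The utility of voter $i$ is $u_i(W)=h(A_i\cap W)$. The *quota* $q=n/k$ is the number of voters who together control one unit of the budget. It is an integer in all our constructions.

**Proportionality.** A *claim* is a pair $(S,T)$, where $S\subseteq V$ is nonempty, all voters in $S$ approve all candidates in $T$, and $|S|\ge q\cdot\operatorname{cost}(T)$. A set $W$ *meets* the claim if $u_i(W)\ge h(T)$ for some $i\in S$. An outcome satisfies *value-EJR* if it meets every claim.

This is the EJR axiom of Peters et al. (2021) for the utilities that assign $h_c$ to an approved candidate $c$ and zero to all others. Theorems 1 and 2 thus apply to EJR with additive utilities in $\{0,1,2,3,4\}$ and $\{0,a,b\}$, respectively.

**Committee Elections.** If all costs are $1$, an outcome of size $k$ is a *committee*. After rescaling the qualities to $(0,1]$, our definition agrees with that of Boehmer et al. (2026). Our lower bound also applies to algorithms that may leave seats empty.

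## 3 Replacing Large Candidates by Locks

In this section, we define locks (Section 3.1), construct them with unit costs (Section 3.2), and then reduce their size using different costs (Section 3.3).

### 3.1 Defining Locks

A *gadget* consists of a set $I$ of *clients*, a disjoint set $V_{\rm in}$ of *inner voters*, a set $C_{\rm in}$ of *inner candidates*, and a list of claims $(S,T)$ with $S\subseteq I\cup V_{\rm in}$ and $T\subseteq C_{\rm in}$.

Inner voters approve only inner candidates. All clients approve the same inner candidates, and we call the total quality of these candidates the *level* of the gadget. Its *weight* is $w=|I|/q$, the budget controlled by the clients. When a gadget is part of an instance, its clients may also approve arbitrary *outside* candidates. The ballots of voters outside $I\cup V_{\rm in}$ are unrestricted.

For $W\subseteq C$, let $o(W)$ be the number of inner candidates in $W$ that the clients approve. The *excess* of the gadget is what it spends beyond the budget of its inner voters:
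$$
\operatorname{ex}(W)=\operatorname{cost}(W\cap C_{\rm in})-|V_{\rm in}|/q .
$$

**Definition 3.** A gadget of level $D$ and weight $w$ is a *lock of slope* $\sigma>0$ if, in every instance containing it, every set $W$ that meets its listed claims satisfies:

- **(L1)** $\operatorname{ex}(W)\ge\min\{w,\ \sigma\cdot o(W)\}$.
- **(L2)** If every client has utility less than $D$, then $\operatorname{ex}(W)\ge w$.

The lock is *perfect* if $\sigma\ge w$. It is *open* under $W$ if $\operatorname{ex}(W)<w$, and *closed* otherwise.

By (L1), the excess is never negative. A closed lock consumes the entire budget of its clients. A perfect lock is a lock of every slope, and it has the following property:

> **(P)** If a perfect lock of level $D$ is open, then some client receives utility at least $D$ from outside candidates.

Indeed, (L1) gives $o(W)=0$, and (L2) gives a client of utility at least $D$. A perfect lock therefore ties up the clients' budget in the same way as a private candidate of quality $D$ and cost $w$.

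**Example 4.** Let $q=1$, and consider a client $i$, an inner voter $v$, and three unit-cost candidates.

| | $c_1$ | $c_2$ | $d$ |
|---|---|---|---|
| quality | $2$ | $2$ | $3$ |
| $i$ | ✓ | ✓ | |
| $v$ | ✓ | ✓ | ✓ |

The claims are $(\{v\},\{d\})$ and $(\{i,v\},\{c_1,c_2\})$. The only way to meet the first claim with fewer than two seats is to select $d$ alone. The second claim then requires that $i$ receives utility $4$ from outside. Hence this is a perfect lock of level $4$, although no candidate has quality $4$.

### 3.2 Locks with Unit Costs

The example can be iterated. Given a lock, we can raise its level by any amount smaller than the lowest quality, provided the new level is a sum of available qualities.

**Lemma 5.** *Let $b=pa+r$ for integers $p\ge1$ and $0<r<a$, and let*
$$
\mathcal D=\{b+ja : j\ge0\}\cup\{ja : j>p\},
$$
*where $j$ ranges over integers. For every $D\in\mathcal D$ and every integer quota $q$, there is a perfect lock of level $D$ and weight $1$ with unit costs and qualities in $\{a,b\}$. Its number of inner voters is a multiple of $q$, and it has $q\cdot D^{O(D)}$ voters and candidates.*

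*Proof.* In increasing order, $\mathcal D$ consists of
$$
b,\quad (p+1)a,\quad b+a,\quad (p+2)a,\quad b+2a,\quad\dots
$$
Consecutive elements differ by $a-r$ or by $r$, and hence by less than $a$. We use induction along this sequence.

For $D=b$, take one candidate $c$ of quality $b$, approved by the $q$ clients, and list the claim $(I,\{c\})$. The excess equals $o(W)$, which gives (L1). Meeting the claim requires a client of utility at least $b$, which gives (L2).

Now let $D'$ be the predecessor of $D$. Choose a set $T$ of new candidates with qualities in $\{a,b\}$ and $h(T)=D$, and write $t=|T|$. Add $t-1$ groups $I_1,\dots,I_{t-1}$ of $q$ inner voters each. Make each group the client set of its own perfect lock of level $D'$. The candidates in $T$ are approved by $S=I\cup I_1\cup\dots\cup I_{t-1}$. We list $(S,T)$ and all claims of the smaller locks.

Let $W$ meet these claims, let $y=|W\cap T|=o(W)$, and let $E_j\ge0$ be the excess of the lock of $I_j$. Then
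$$
\operatorname{ex}(W)=y+\sum_{j=1}^{t-1}(E_j-1).
$$
If $y=t$, this is at least $1$. If $y<t$, the voters in $I_j$ receive at most $D-a<D'$ from outside their lock. By (P), all smaller locks are closed, so $\operatorname{ex}(W)\ge y$. This proves (L1) with slope $1$.

For (L2), only the case $y=0$ remains. All voters in $S\setminus I$ then have utility at most $D'<D$. Since $(S,T)$ is met, some client has utility at least $D$.

The recursion has depth at most $D$ and branches at most $D$ ways, which gives the size bound. ∎

### 3.3 Locks of Polynomial Size

For NP-hardness, we need locks whose size is polynomial in their level. We therefore use a recursion in which the level drops by a constant factor at each step.

**Theorem 6.** *Let $q=1$. For all positive integers $\ell,\omega,w$ with $w\le\ell\omega$, there is a lock of level $4\ell$, weight $w$, and slope $100\omega$ with qualities in $\{1,2,3,4\}$ and integer costs. It has $O(\omega\ell^{112})$ voters and candidates, no cost exceeds its number of voters, and it can be constructed in time polynomial in $\omega\ell$.*

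Taking $w=\omega=1$ gives a perfect lock for a single voter. The locks inside the recursion need not be perfect: they may open once their clients receive about $99\%$ of the level from outside. This tolerance keeps the growth of the weights to a constant factor per step.

We prove Theorem 6 in Appendix A and describe the idea here. As in Lemma 5, the clients share a set $Y$ of candidates with voters who have smaller locks. These smaller locks now open well before all of $Y$ has been bought. Without further precautions, one could buy most of $Y$, collect the released budgets, and save the cost of the remaining candidates.

We prevent this with two more claims, for sets $X$ and $Z$. The qualities of the three sets are
$$
h(Y)=4\ell,\qquad h(X)=4\ell-2,\qquad h(Z)=4\ell-3 .
$$
The claim for $Z$ is met automatically if all of $Y$ or all of $X$ is selected. If most but not all of $Y$ is selected, meeting it costs at least as much as was saved. Buying most of $Z$ is not profitable either, because this displaces discounted candidates of $X$, while even the whole of $Z$ falls one unit short of the claim for $X$.

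## 4 Hardness of Finding a Value-EJR Outcome

Both reductions start from Clique: given a graph $G$ with $N$ vertices and an integer $\kappa$, decide whether $G$ has a clique of size $\kappa$. This problem is NP-complete (Karp, 1972) and W[1]-hard with parameter $\kappa$ (see Cygan et al., 2015).

Throughout, let $e=\binom{\kappa}{2}$. We use the standard observation that $G$ has a clique of size $\kappa$ if and only if some $e$ edges together have at most $\kappa$ endpoints.

### 4.1 Arbitrary Costs

*Proof of Theorem 1.* By adding universal vertices and increasing $\kappa$ accordingly, we may assume $\kappa\equiv3\pmod 8$. Then $e\equiv3\pmod4$, so $D=3e-1$ is a multiple of $4$. By adding isolated vertices, we may also assume $N=\kappa+e\gamma$ for an integer $\gamma>\kappa$.

**Construction.** For each vertex, create a *vertex voter*. Make her the only client of her own perfect lock of level $D$, given by Theorem 6 with $w=\omega=1$. For each edge, create an *edge candidate* of quality $3$ and cost $\gamma$, approved by all vertex voters except its two endpoints. Set $k=n$. The instance has polynomial size, and all costs are at most $n$.

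Let $W$ be any value-EJR outcome. We show that $W$ contains an edge candidate if and only if $G$ has a clique of size $\kappa$.

Suppose that $G$ has such a clique. The $N-\kappa=e\gamma$ vertex voters outside the clique approve all its $e$ edges and can afford them. This is a claim of quality $3e>D$. A vertex voter receives at most $D$ from her lock, so $W$ contains an edge candidate.

Conversely, suppose that $W$ contains $x\ge1$ edge candidates. Let $E_v$ be the excess of the lock of vertex $v$. Since $\operatorname{cost}(W)\le n$, we have
$$
x\gamma+\sum_v E_v\le N .
$$
Every $E_v$ is nonnegative, and closed locks have $E_v\ge1$. Hence at least $x\gamma$ locks are open. By (P), the client of an open lock receives at least $3e-1$ from edge candidates, so she approves at least $e$ selected edge candidates. In particular, $x\ge e$. On the other hand, $x\gamma\le N<(e+1)\gamma$, so $x=e$.

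It follows that at least $N-\kappa$ vertex voters approve all $e$ selected edge candidates. These edges have at most $\kappa$ endpoints, so $G$ has a clique of size $\kappa$. ∎

The reduction also restricts which axioms can imply value-EJR. Call a property of outcomes *certifiable* if deciding whether a given outcome has it is in NP. This includes every efficiently verifiable axiom, as well as every axiom defined by an efficiently checkable payment system of polynomial size.

**Corollary 7.** *Unless $\mathrm{NP}=\mathrm{coNP}$, no certifiable property both implies value-EJR and is satisfiable in every instance with arbitrary costs and qualities in $\{1,2,3,4\}$.*

*Proof.* Given such a property, $G$ has no clique of size $\kappa$ if and only if the instance above has an outcome that has the property and contains no edge candidate. This places the complement of Clique in NP. ∎

### 4.2 Unit Costs

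With unit costs, we use the locks of Lemma 5. Their level will depend only on $\kappa$, so their size is acceptable in a parameterized reduction. Each of them ties up a whole seat, so we attach all vertex voters to one common lock.

*Proof of Theorem 2.* Write $b=pa+r$ with $0<r<a$. We may assume $e>p$, since otherwise $\kappa$ is bounded by a constant. By adding isolated vertices, we may assume $N\ge2\kappa+1$. Set
$$
q=N-\kappa,\qquad D=(e-1)a+r .
$$
Then $D=b+(e-1-p)a\in\mathcal D$ and $(e-1)a<D<ea$.

**Construction.** A *district* consists of the following parts.

- There are $2q-1$ *test voters*: one vertex voter for each vertex, and $2q-1-N\ge0$ dummy voters.
- There are $e-1$ *filler groups* of $q$ voters each.
- For each edge, there is an edge candidate of quality $a$. It is approved by all filler voters and by all vertex voters except its two endpoints.
- There are $e$ copies of the lock of level $D$ from Lemma 5. Each filler group is the client set of one copy. In the last copy, the *test lock*, the candidates intended for the clients are approved by all test voters.

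The test lock is a lock for every set of $q$ test voters taken as clients. A value-EJR committee meets its claims for all these choices, and its excess does not depend on the choice.

Let $sq$ be the number of inner voters in a district, where $s$ is an integer. A district has $(e+1+s)q-1$ voters. The instance consists of $q$ disjoint districts, and we set $k=(e+1+s)q-1$, so that the quota is indeed $q$. We add $k$ unapproved candidates of quality $a$ to ensure that there are at least $k$ candidates. The construction takes time $f(\kappa)\cdot N^{O(1)}$ for a computable function $f$.

Let $W$ satisfy value-EJR. We show that $W$ contains an edge candidate from every district if and only if $G$ has a clique of size $\kappa$.

Suppose that $G$ has such a clique. In each district, the $q$ vertex voters outside the clique and the filler voters form a group of size $eq$. They approve all $e$ edges of the clique, which gives a claim of quality $ea>D$. The locks provide at most $D$ to each of these voters, so $W$ contains an edge candidate from the district.

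Conversely, suppose that $W$ contains an edge candidate from every district. Since $|W|<(e+1+s)q$, some district receives at most $e+s$ seats. Let $x\ge1$ be its number of selected edge candidates, and let $E_1,\dots,E_e$ be the excesses of its locks. Then
$$
x+\sum_{j=1}^e E_j\le e .
$$
Hence $x\le e$, and at least $x$ locks are open. By (P), an open lock has a client who receives more than $(e-1)a$ from edge candidates. Thus $x=e$, and all $e$ locks are open.

We now apply (P) to the test lock. Every set of $q$ test voters contains a voter who approves all $e$ selected edge candidates. At most $q-1$ test voters fail to do so, and therefore at least $q=N-\kappa$ approve all of them. These are vertex voters, because dummy voters approve no edge candidates. The selected edges thus have at most $\kappa$ endpoints, and $G$ has a clique of size $\kappa$.

A polynomial-time algorithm for value-EJR would therefore make Clique fixed-parameter tractable. ∎

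## 5 Conclusion

We showed that the hardness of value-EJR does not depend on fine-grained quality scores. With arbitrary costs, a four-point scale suffices for strong NP-hardness. With unit costs, any two integer scores with a non-integer ratio rule out a polynomial-time algorithm, unless $\mathrm{FPT}=\mathrm W[1]$. In both settings, the one-candidate loss of the Method of Equal Shares cannot be removed by a different efficient rule, under the respective assumption. These are worst-case statements, and our instances are very large.

Two cases remain open. First, we do not prove NP-hardness for unit costs on a fixed integer scale, because our unit-cost locks have exponential size. Second, neither theorem covers scales in which each score divides the next. The simplest such scale, $\{1,2\}$, is now the only scale of the form $\{1,\dots,U\}$ for which neither a polynomial-time algorithm nor a conditional lower bound is known to us.

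## A Constructing Locks of Polynomial Size

In this section, we prove Theorem 6 by induction on $\ell$, simultaneously for all $\omega$ and $w$. Recall that $q=1$, so a group of voters controls a budget equal to its size.

**Base Case.** Let $\ell\le1000$. For $a=2$ and $b=3$, the set $\mathcal D$ contains all integers from $3$ on. Take the lock of level $4\ell$ from Lemma 5 for the quota $w$, and change every cost to $w$. At quota $1$, the listed claims are still claims, and the excess is multiplied by $w$. We obtain a perfect lock of weight $w$, which in particular has slope $100\omega$. Since $\ell$ is bounded, its size is $O(w)=O(\omega)$.

**Construction.** Let $\ell>1000$, and set
$$
t=\ell-1,\qquad \lambda=100\omega,\qquad B=\lambda t .
$$
We create three groups $L_1,L_2,L_3$ of inner voters. Group $L_j$ has size $w_j=\ell_j\omega_j$. It is the client set of a lock of level $4\ell_j$ and slope $100\omega_j$, which exists by induction. The parameters are
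$$
\begin{aligned}
\ell_1&=\lfloor0.5t\rfloor, & \ell_2&=\lfloor0.95t\rfloor, & \ell_3&=\lfloor0.9t\rfloor,\\
\omega_1&=80\omega, & \omega_2&=55\omega, & \omega_3&=80\omega .
\end{aligned}
$$
Since $t\ge1000$, we have $\lambda\le0.001B$ and
$$
\begin{gathered}
w\le0.011B,\qquad 0.399B\le w_1\le0.4B,\\
0.52B\le w_2\le0.523B,\qquad 0.719B\le w_3\le0.72B .
\end{gathered}
\tag{1}
$$
Define $\Lambda=w+w_1+w_2$ and $R=w_1+w_3-B$. By (1),
$$
\lambda\le\Lambda\le0.934B,\qquad R\ge0.1B. \tag{2}
$$

We add two further groups of inner voters, $M$ of size $t\Lambda$ and $K$ of size $3tB$. Finally, we add the five sets of candidates below, where a *token* is a candidate of quality $4$.

| Set | Candidates | Approved by | Total quality |
|---|---|---|---|
| $P_M$ | $t$ tokens, each of cost $\Lambda$ | $M$ | $4t$ |
| $P_K$ | $t$ tokens, each of cost $3B$ | $K$ | $4t$ |
| $Y$ | $t+1$ tokens, each of cost $\Lambda$ | $I\cup M\cup L_1\cup L_2$ | $4t+4$ |
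| $X$ | $t$ tokens, each of cost $\Lambda+3B-\lambda$, and a candidate $x^*$ of quality $2$ and cost $B$ | $M\cup K$ | $4t+2$ |
| $Z$ | $t$ tokens, each of cost $3B+\lambda$, and a candidate $z^*$ of quality $1$ and cost $R$ | $K\cup L_1\cup L_3$ | $4t+1$ |

In every row, the total cost equals the number of approving voters. For the last three rows, this follows from
$$
\begin{aligned}
\operatorname{cost}(Y)&=(t+1)\Lambda=w+|M|+w_1+w_2,\\
\operatorname{cost}(X)&=t\Lambda+3tB=|M|+|K|,\\
\operatorname{cost}(Z)&=3tB+B+R=|K|+w_1+w_3 .
\end{aligned}
$$
Each row therefore defines a claim. We list these five claims and all claims of the three smaller locks. Among the inner candidates, the clients approve exactly $Y$, so the level is $4\ell$. Within each of the groups $M,K,L_1,L_2,L_3$, all voters have the same ballot.

**The Excess.** Let $W$ meet all listed claims, and write $E=\operatorname{ex}(W)$. We use the following notation.

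- The numbers of selected tokens from $X$, $Y$, and $Z$ are $x$, $y$, and $z$. Thus $o(W)=y$.
- The variables $\xi,\zeta\in\{0,1\}$ indicate whether $x^*$ and $z^*$ are selected.
- The excess of the lock of $L_j$ is $E_j\ge0$. We call $L_j$ open or closed according to the state of its lock.
- The voters in $M$ approve $t+\mu$ selected tokens, and those in $K$ approve $t+\nu$.

Apart from tokens, the voters in $M$ and $K$ approve candidates of total quality at most $3$. The claims for $P_M$ and $P_K$ therefore give $\mu,\nu\ge0$. Adding up the costs and subtracting the number of inner voters yields
$$
E=\Lambda\mu+3B\nu-\lambda x+\lambda z+B\xi+R\zeta+\sum_{j=1}^3(E_j-w_j). \tag{3}
$$

Whenever $E\ge w$, both (L1) and (L2) hold. The analysis has four steps. Claim 1 determines when the smaller locks can open. Claim 2 disposes of the cases in which $\nu\ge1$ or $L_3$ is open. Claims 3 and 4 treat $\mu=0$ and $\mu\ge1$, respectively.

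**Claim 1.** *If $L_1$ is open, then $y+z\ge0.49t$. If $L_2$ is open, then $y\ge0.939t$. If $L_3$ is open, then $z\ge0.88t$.*

Suppose that $L_j$ is open, and let $o_j$ be the number of selected candidates of its lock that it approves. By (L1),
$$
100\omega_j\,o_j\le E_j<\ell_j\omega_j . \tag{4}
$$
Thus $o_j<\ell_j/100$. No quality exceeds $4$, so the voters in $L_j$ receive less than $0.04\ell_j$ from their lock. By (L2), their total utility is at least $4\ell_j$. Hence they receive more than $3.96\ell_j$ from outside their lock.

This outside utility is $4(y+z)+\zeta$ for $L_1$, it is $4y$ for $L_2$, and it is $4z+\zeta$ for $L_3$. In the three cases, we obtain
$$
y+z>0.495t-1.24,\qquad y>0.9405t-0.99,\qquad z>0.891t-1.24 .
$$
The claim follows from $t\ge1000$.

**Claim 2.** *If $\nu\ge1$ or $L_3$ is open, then $E\ge w$.*

If $\nu\ge1$, then (3), $x\le t$, and (1) give $E\ge2B-w_1-w_2-w_3\ge w$.

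Now let $\nu=0$. Counting the tokens approved by $K$ and by $M$ gives
$$
x+z\le t,\qquad x+y\le t+\mu. \tag{5}
$$
If $\mu=\xi=0$, all voters in $M\cup K$ have utility at most $4t+1$, and the claim for $X$ is not met. Therefore,
$$
\mu\ge1\quad\text{or}\quad\xi=1. \tag{6}
$$
Since $B\ge\Lambda$, this implies $\Lambda\mu+B\xi\ge\Lambda$.

If $L_3$ is open, Claim 1 and (5) give $z\ge0.88t$ and $x\le0.12t$. Hence $\lambda(z-x)\ge0.76B\ge w_3$, and (3) yields $E\ge\Lambda-w_1-w_2=w$. This proves the claim.

From now on, assume that $\nu=0$ and that $L_3$ is closed. Then (5) and (6) hold, and
$$
E\ge\Lambda\mu-\lambda x+\lambda z+B\xi+R\zeta+(E_1-w_1)+(E_2-w_2). \tag{7}
$$

**Claim 3.** *If $\mu=0$, then (L1) and (L2) hold with slope $\lambda$.*

By (6), we have $\xi=1$, and by (5), we have $B-\lambda x\ge\lambda y$. Thus (7) gives
$$
E\ge\lambda(y+z)+(E_1-w_1)+(E_2-w_2).
$$
If $L_2$ is open, then $\lambda y\ge0.939B\ge\Lambda$, so $E\ge w$. If $L_2$ is closed and $L_1$ is open, then $E\ge0.49B-w_1\ge w$.

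If both are closed, then $E\ge\lambda(y+z)\ge\lambda\cdot o(W)$, which proves (L1). For (L2), suppose that every client has utility less than $4t+4$. The voters in $M$ have utility $4t+2$, so the claim for $Y$ is met by a voter in $L_1\cup L_2$. Her utility is at most $4(y+z)+1+3.8t$. It follows that $y+z\ge0.05t$, and hence $E\ge0.05B\ge w$.

**Claim 4.** *If $\mu\ge1$, then $E\ge w$.*

Let $d=x-(\mu-1)$. By (5), we have $d\le t$ and $d\le t+1-y$. Since $\Lambda\ge\lambda$, we also have $\Lambda\mu-\lambda x\ge\Lambda-\lambda d$. Substituting this into (7) and using $\Lambda=w+w_1+w_2$, it suffices to show that
$$
\Gamma:=B\xi+\lambda z+R\zeta+E_1+E_2\ \ge\ \lambda d. \tag{8}
$$
All terms of $\Gamma$ are nonnegative. If $\xi=1$, then (8) follows from $d\le t$, so assume $\xi=0$. By Claim 1,
$$
\text{if }L_2\text{ is open, then }\lambda d\le\lambda(t+1-0.939t)\le0.062B. \tag{9}
$$

The claim for $Z$ requires a voter in $K\cup L_1\cup L_3$ of utility at least $4t+1$. The voters in $K$ have utility $4t+\zeta$. Hence at least one of the following two cases applies.

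*Case 1: $\zeta=1$, or the voters in $L_3$ have utility at least $4t+1$.*

If $\zeta=1$, then $R\zeta\ge0.1B$. Otherwise, $4z+4\ell_3\ge4t+1$, which gives $z\ge0.1t$. Either way, $\lambda z+R\zeta\ge0.1B$.

- If $L_2$ is open, then (8) follows from (9).
- If $L_1$ and $L_2$ are closed, then $\Gamma\ge(0.1+0.399+0.52)B\ge B\ge\lambda d$.
- If $L_2$ is closed and $L_1$ is open, then $z\ge0.49t-y$ by Claim 1. Therefore,
$$
\Gamma\ge\lambda z+E_2\ge1.01B-\lambda y\ge\lambda(t+1-y)\ge\lambda d .
$$

*Case 2: $\zeta=0$, and the voters in $L_1$ have utility at least $4t+1$.*

- If $L_1$ is open, then its utility is at most $4(y+z+o_1)$. By integrality, $z+o_1\ge t+1-y\ge d$. By (4), we have $E_1\ge\lambda o_1$, so $\Gamma\ge\lambda(z+o_1)\ge\lambda d$.
- If $L_1$ is closed and $L_2$ is open, then $\Gamma\ge E_1\ge0.399B$, and (8) follows from (9).
- If both are closed, we use that the utility of $L_1$ is at most $4(y+z+\ell_1)$. By integrality, $z\ge t+1-y-\ell_1\ge d-0.5t$. Therefore,
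$$
\Gamma\ge\lambda d-0.5B+0.399B+0.52B\ge\lambda d .
$$

This proves Claim 4. Together, Claims 2–4 show that the gadget is a lock of slope $\lambda=100\omega$.

**Size.** One recursive step adds $O(\omega\ell^2)$ voters and candidates and makes three recursive calls. In each call, the parameter $\ell$ is multiplied by at most $0.95$, and the parameter $\omega$ by at most $80$. The depth of the recursion is thus at most $20\ln\ell$.

At depth $j$, there are at most $3^j$ calls. Each adds $O(80^j\omega\ell^2)$ voters and candidates, and this bound includes the base cases. The total is
$$
O\bigl(240^{\,20\ln\ell}\cdot\omega\ell^2\bigr)=O(\omega\ell^{112}).
$$
Every candidate belongs to a listed claim, so its cost is at most the number of voters in the lock. All parameters are given by explicit formulas, so the lock can be constructed in time polynomial in $\omega\ell$. ∎
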